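# EXACT ANSWERS IN THE DISCRETE SEARCHING PROBLEM WHEN THE OPTIMAL PLAN IS NOT PERIODIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object is hidden in one of $R$ boxes. An inspection of box $i$ costs $t_i>0$ and, if the object is there, overlooks it with probability $\alpha_i$, where $0<\alpha_i<1$. Suppose that the data are algebraic numbers, the prior probabilities are positive, and some ratio $\log\alpha_i/\log\alpha_j$ is irrational, so that no optimal plan is ultimately periodic. We show that the least expected cost and the minimax cost are both transcendental. For fixed $\alpha=(\alpha_1,\dots,\alpha_R)$, and rational costs, prior and budget of $h$ digits, both differ from the budget by at least $\exp(-h^c)$, with an ineffective constant $c$. The least favorable prior is nevertheless algebraic, and no nonrandomized plan is minimax.

It follows that for all rational data one can decide whether a budget can be met, in polynomial time when $\alpha$ is fixed. For fixed $\alpha$, a least favorable prior can also be found exactly in polynomial time if $R\le6$, or if no two of the $\log\alpha_i$ have a rational ratio. This holds for every algebraic $\alpha$ if the four exponentials conjecture is true.

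## 1. Summary and Introduction

A repairman who may overlook a fault has long known where to look next: he should choose the box with the greatest chance of success per unit cost. This rule is due to Blackwell (see Matula [2]) and, for unit costs, to Chew [1]. The rule does not tell him what the search will cost, or whether a given budget covers its expected cost. Nor does it tell him which prior to guard against when he has none.

When all the ratios $\log\alpha_i/\log\alpha_j$ are rational, some optimal plan is ultimately periodic and its cost is a sum of geometric series. Matula showed that no optimal plan is ultimately periodic otherwise. For two boxes, Chew wrote the optimal cost as an infinite series [1, (4.5)] and then turned to a periodic approximation. Approximation alone cannot settle an exact question, since it never ends if the cost equals the budget.

The same difficulty arises in the minimax problem of Bram [3]. Clarkson, Lin and Glazebrook [4] proved that optimal strategies exist, and Clarkson and Lin [5] gave an algorithm converging to them. Bui, Lidbetter and Lin [6] studied when the searcher can avoid randomizing. Lidbetter's review [7] asks for algorithms that produce optimal strategies in closed form, and regards rational ratios as a prerequisite. The present paper treats irrational ratios, for any number of boxes.

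The expected costs are combinations of the Hecke–Mahler series
$$H(z,\theta,\rho)=\sum_{k\ge0}\lfloor k\theta+\rho\rfloor z^k .$$
For irrational $\theta$ and algebraic $z\in(0,1)$, a single such value is transcendental (Loxton and van der Poorten [8], Bugeaud and Laurent [9], Luca, Ouaknine and Worrell [10]). Independence results are known for a common slope $\theta$ [10] and for quadratic slopes [11], [12]. Transcendence measures are known for expansions of low complexity in one integer base [14]. Our problem involves several transcendental slopes and several bases at once, and it needs a bound that is uniform in the intercepts $\rho$.

The use of near-periods together with $p$-adic Diophantine approximation goes back to Ferenczi and Mauduit [13]. From [10] we take the idea of keeping the sparse failures of a near-period as separate terms. Our main task is to prevent terms of different slopes from cancelling.

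Section 2 proves that the optimal and minimax costs cannot be very close to a simple number. Section 3 proves that there is always an algebraic least favorable prior. Neither section assumes that the $\alpha_i$ are in general position. Section 4 gives the algorithms and an example.

## 2. The Main Problem

A searching plan $\delta$ is an infinite sequence of boxes, and inspections are independent given the location of the object. Let $u_i(\delta)$ be the expected cost when the object is in box $i$. Put
$$V(p)=\min_\delta\sum_ip_iu_i(\delta),\qquad V^*=\max_pV(p).$$
A prior attaining $V^*$ is *least favorable*. For a positive prior put
$$\lambda_i=-\log\alpha_i,\qquad s_i=-\log\frac{p_i(1-\alpha_i)}{t_i}.$$
The $(k+1)$st inspection of box $i$ is denoted by $(i,k)$, and its *level* is $s_i+k\lambda_i$. Two inspections of equal level are *tied*. We use two known facts.

**(F1)** The optimal plans for $p$ are exactly those that list all inspections in order of level [2], [4]. Such a plan is called a *priority plan* if it breaks all ties by one fixed ordering of the boxes.

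**(F2)** Every least favorable prior is positive. A positive prior is least favorable if and only if some mixture of its priority plans has the same expected cost for every location of the object. That cost is then $V^*$, and the mixture is minimax [4, §§3–4].

Inspection $(i,k)$ finds the object with probability $t_ie^{-s_i-k\lambda_i}$. Hence
$$p_iu_i(\delta)=\sum_{k\ge 0}\ \sum_{(j,l)\text{ not after }(i,k)}t_it_j\,e^{-s_i-k\lambda_i}.\tag{2.1}$$

Boxes $i$ and $j$ are in the same *class* if $\lambda_i/\lambda_j$ is rational. *Height* means absolute logarithmic Weil height, so a reduced fraction $a/b$ has height $\log\max(|a|,|b|)$.

**Theorem 1.** *Let $K\subset\mathbb R$ be a number field. Fix $\alpha_1,\dots,\alpha_R\in K\cap(0,1)$ with at least two classes. There is a constant $c$ with the following property. If the positive costs $t_i$, the positive prior probabilities $p_i$ and the number $B$ lie in $K$ and have height at most $h$, where $h\ge2$, then*
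$$|V(p)-B|\ge\exp(-h^c),\qquad |V^*-B|\ge\exp(-h^c).$$
*In particular, since $K$ may be enlarged, $V(p)$ and $V^*$ are transcendental.*

The proof takes four lemmas and rests on three published results. Let $S$ be a finite set of places of $K$ containing the infinite ones, with absolute values normalized for the product formula.

**(E)** (Evertse [15].) Let $y_1,\dots,y_s$ be $S$-integers with no vanishing nonempty subsum. For $\varepsilon>0$ and nonempty $S'\subseteq S$,
$$\prod_a\prod_{v\in S}|y_a|_v\cdot\prod_{v\in S'}\Big|\sum_ay_a\Big|_v\ \ge\ C\prod_{v\in S'}\max_a|y_a|_v\cdot\Big(\prod_{v\in S}\max_a|y_a|_v\Big)^{-\varepsilon},$$
where $C>0$ depends only on $K,S,s,\varepsilon$.

**(U)** (Evertse, Schlickewei and Schmidt [16].) For nonzero $b_a\in K$, the number of solutions of $b_1x_1+\dots+b_sx_s=1$ in $S$-units with no vanishing subsum is bounded in terms of $s$ and $|S|$.

**(B)** (Baker [17, Theorem 3.1].) Let the $\beta_i$ be algebraic of bounded degree, with minimal polynomials whose coefficients are at most $X\ge2$ in size. For fixed $\lambda_i$, the form $\sum\beta_i\lambda_i$ is zero or at least $X^{-O(1)}$ in size.

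By the Gelfond–Schneider theorem, an irrational ratio $\theta=\lambda_i/\lambda_j$ is transcendental. Applying (B) to the roots of $P$ therefore gives
$$|P(\theta)|\ge X^{-O(1)}\tag{2.2}$$
for nonzero integer polynomials $P$ of bounded degree with coefficients at most $X$ in size.

Write $\|x\|$ for the distance from $x$ to the nearest integer. Pairs $(z_g,\theta_g)$, $1\le g\le G$, with $z_g\in K\cap(0,1)$, form a *reduced system* if:

- there is $\kappa\ge1$ with $\|q\theta_g\|\ge q^{-\kappa}/\kappa$ for all $g$ and all integers $q\ge1$; and
- for $g\ne g'$, either $z_g,z_{g'}$ are multiplicatively independent, or $z_g=z_{g'}$ and $1,\theta_g,\theta_{g'}$ are linearly independent over $\mathbb Q$.

**Lemma 1.** *Fix $K$, a reduced system and $n$. There is $c$ such that the following holds whenever $X\ge h\ge c$. Let*
$$\Lambda=\gamma_0+\sum_{j=1}^n\gamma_jH(z_{g(j)},\theta_{g(j)},\rho_j),$$
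*where the $\gamma_j\in K$ have height at most $h$, and the $\rho_j$ are real with $|\rho_j|\le h$. Suppose that $\gamma_1\ne0$ and that*
$$\|k\theta_{g(1)}+\rho_j-\rho_1\|\ge1/X\quad\text{whenever } j\ne1,\ g(j)=g(1),\ k\in\mathbb Z,\ |k|\le h^2.\tag{2.3}$$
*Then $|\Lambda|\ge\exp(-X^c)$.*

**Proof.** Otherwise there are counterexamples, indexed by $\nu\to\infty$, with $h\to\infty$ and $|\Lambda|<\exp(-X^\nu)$. Passing to a subsequence and discarding zero terms, we may assume that $g(\cdot)$ is fixed, $g(1)=1$, and $\gamma_1,\dots,\gamma_n$ are nonzero. After multiplication by an integer of size $e^{O(h)}$, the $\gamma_j$ are algebraic integers of height $O(h)$. Choose $S$ so that all $z_g$ and $1-z_g$ are $S$-units. Constants will be chosen in the order $E,\ell,L,D_0,\varepsilon_0,C_1,C_2$, and then $\nu$ is taken large.

*(i) Ratios in vanishing sums.* Consider a minimal vanishing sum $\sum_{a=1}^s\pm\gamma_{j_a}x_a=0$, with the $x_a$ being $S$-units. Apply (E), with $S'=S$ and $\varepsilon=1/2$, to all but one term. The left side is $e^{O_s(h)}$, so every ratio $x_a/x_b$ has height $O_s(h)$.

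Put $N=n2^G$, and let $\Omega$ be the set of all such ratios with $s\le N$. By (U), $|\Omega|\le E$ for a constant integer $E$. Set $\ell=NE+1$ and $L=4\ell+10$.

*(ii) Near-periods.* Choose consecutive convergents $r/q$, $r'/q'$ of $\theta_1$ with
$$X^{3\kappa}\le q<q'\le X^{O(1)},\qquad \eta:=q\theta_1-r>0.$$
This is possible by the first condition on a reduced system. Put $T=q'$. Then $1/(2T)<\eta<1/T$ and $h=o(T)$. Any $T$ consecutive multiples of $\theta_1$ are at mutual distance at least $\eta$ modulo 1. Hence the set
$$\mathcal B=\{k:\ |k|\le T,\ \|k\theta_1+\rho_j-\rho_1\|\le L\eta\ \text{ for some $j$ with } g(j)=1\}$$
has at most $3n(2L+1)$ elements. Put $D_0=3n(2L+1)2^GE+1$.

Choose $\varepsilon_0>0$ with $D_0\varepsilon_0\sum_g|\log z_g|\le\frac12|\log z_1|$. For $g\ge2$ let $q_g$ be the largest convergent denominator of $\theta_g$ not exceeding $\varepsilon_0T$. Each equation
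$$z_1^k\Big(\prod_{g\in I}z_g^{q_g}\Big)^D=\omega\qquad(k\in\mathcal B,\ \ \emptyset\ne I\subseteq\{2,\dots,G\},\ \ \omega\in\Omega)\tag{2.4}$$
has at most one solution $D$. Choose a positive integer $D\le D_0$ that solves none of them.

Put $d_1=Lq$, and $d_g=Dq_g$ for $g\ge2$. Write $d_g\theta_g=e_g+\eta_g$ with $e_g$ the nearest integer. Then $d_g=O(T)$, $\eta_g=O(1/T)$, and $\eta_1=L\eta$.

*(iii) A sparse identity.* For $g=g(j)$, let $M_j$ be the set of $m\ge0$ with $\lfloor m\theta_g+\rho_j+\eta_g\rfloor\ne\lfloor m\theta_g+\rho_j\rfloor$. This says that $m\theta_g+\rho_j$ lies, modulo 1, in a certain interval of length $|\eta_g|$. By the spacing property used in (ii), applied to $\theta_g$, any $T$ consecutive integers contain $O(1)$ elements of $M_j$. Distinct $m,m'\in M_j$ satisfy
$$\|(m-m')\theta_g\|=O(1/T),\quad\text{and hence}\quad |m-m'|>h^2.\tag{2.5}$$

Omitting the subscript $g$, we have
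$$(1-z^d)H(z,\theta,\rho_j)=\sum_{k<d}\lfloor k\theta+\rho_j\rfloor z^k+\frac{ez^d}{1-z}\pm\sum_{m\in M_j}z^{m+d}.$$
Consequently
$$\Lambda\prod_g(1-z_g^{d_g})=P+\sum_j\ \sum_{I\not\ni g(j)}\ \sum_{m\in M_j}\pm\gamma_j\,x(j,I,m),\tag{2.6}$$
where $I$ runs over subsets of $\{1,\dots,G\}$ and
$$x(j,I,m)=z_{g(j)}^{\,m+d_{g(j)}}\prod_{g\in I}z_g^{d_g}.$$
Here $P$ is an $S$-integer with $|P|_v\le e^{O(T)}$ for $v\in S$.

*(iv) A grid in $M_1$.* Let $C_1$ be a large integer. Every point of the circle is within $2/T<4\eta$ of one of any $T$ consecutive multiples of $\theta_1$. So we can choose $m_0\in[C_1T,(C_1+1)T)$ with $m_0\theta_1+\rho_1$ within $4\eta$ of $-L\eta/2$ modulo 1. By the choice of $L$, all the *grid points*
$$m=m_0+aq+a'q',\qquad 0\le a,a'<\ell,$$
belong to $M_1$. They lie between $C_1T$ and $(C_1+2\ell+1)T$.

*(v) Every grid point has a partner.* Truncate the right side of (2.6) at $m\le C_2T$, with $C_2$ much larger than $C_1$. The resulting sum $\Sigma$ has boundedly many terms. Since $T\le X^{O(1)}$, our assumption on $\Lambda$ gives
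$$|\Sigma|\le e^{O(h)}(\max_g z_g)^{C_2T}.\tag{2.7}$$
Partition the nonzero terms into minimal vanishing sums and a remainder with no vanishing subsum. Let $y=\pm\gamma_1x(1,\emptyset,m)$, where $m$ is a grid point.

Suppose $y$ lies in a minimal vanishing sum containing $P$. Choose $v\in S$ with $|z_1|_v>1$, and apply (E) at $v$ to the terms other than $P$. As $\varepsilon$ is arbitrary, we obtain
$$\log|P|_v\ge C_1T\log|z_1|_v-o(T).$$
This is false when $C_1$ is large.

Suppose $y$ lies in the remainder. Then (E), at the given real place, yields $\log|\Sigma|\ge\log|y|-O(T)$. The term $O(T)$ comes from $P$, and its constant does not depend on $C_2$. This contradicts (2.7) when $C_2$ is large.

Thus $y$ lies in a minimal vanishing sum without $P$. By (i), its ratios have height $O_{C_2}(h)$. By (2.5), no two of its terms can then have the same label $(j,I)$, so it has at most $N$ terms. Therefore each grid point $m$ has a partner $(j,I,m')$ with
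$$x(j,I,m')=\omega\,x(1,\emptyset,m),\qquad\omega\in\Omega,\quad m'\in M_j,\quad(j,I)\ne(1,\emptyset).\tag{2.8}$$

*(vi) The partners cannot all exist.* Put $g=g(j)$.

If $z_g$ and $z_1$ are multiplicatively independent, the height of $z_g^{m'}z_1^{-m}$ is at least a fixed positive multiple of $m\ge C_1T$. By (2.8) it is $O(T)$, with a constant independent of $C_1$. This is impossible for large $C_1$.

If $g=1$, put $k=m'-m$. Taking logarithms in (2.8) and using the choice of $\varepsilon_0$, we get $|k|\le T$. Since $m\in M_1$ and $m'\in M_j$, we have $k\in\mathcal B$. As (2.4) fails, $I$ is empty. Then $j\ne1$, $k=O(h)$, and $\|k\theta_1+\rho_j-\rho_1\|\le L/T<1/X$. This contradicts (2.3).

Hence $g\ne1$ and $z_g=z_1$, and $m'-m$ is determined by $(j,I,\omega)$. Color the pair $(a,a')$ with this triple. There are fewer than $\ell$ colors, so some color is given to more than $\ell$ pairs, and hence to three pairs not on a line.

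Take two independent differences $(a_i,a_i')$, $i=1,2$, of these pairs. Put $n_i=a_iq+a_i'q'$ and $r_i=a_ir+a_i'r'$. Then $n_1r_2-n_2r_1\ne0$. Each $n_i$ is also a difference of two elements of $M_j$. By (2.5) there are integers $k_i$ with
$$(n_i,r_i,k_i)=n_i(1,\theta_1,\theta_g)+O(1/T),\qquad n_i=O(T).$$
The cross product of these two vectors is a nonzero integer vector of bounded size. Its scalar product with $(1,\theta_1,\theta_g)$ is $O(T^{-2})$. For large $\nu$ this contradicts the independence of $1,\theta_1,\theta_g$. ∎

We shall need Lemma 1 both for single problems and for sequences of problems. The following terms let us treat the two together.

In the *asymptotic setting*, $K$ and $\alpha$ are fixed, the other data depend on $\nu$, and $h=h_\nu\to\infty$. Statements are understood to hold for all $\nu$ in some member of a fixed nonprincipal ultrafilter. This replaces repeated passage to subsequences. A real quantity $x$ is

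- *moderate* if $|x|\le h^c$ for some constant $c$;
- *negligible* if $|x|\le h^{-c}$ for every $c$;
- *tiny* if $|x|\le\exp(-h^c)$ for every $c$.

An element of $K$ is *short* if its height is moderate. A quantity is *trivial* if it is short plus tiny. Short quantities form a field, a short multiple of a tiny quantity is tiny, and a quantity that is both short and tiny is zero. For fixed $z\in K\cap(0,1)$ and an integer $k\ge0$, the power $z^k$ is short if $k$ is moderate and tiny otherwise.

In the *exact setting* there is a single problem. Every real number is moderate, every element of $K$ is short, and negligible and tiny both mean zero.

Lemmas 2–5 hold in both settings. The costs are always assumed short.

Given a pair $(z,\theta)$ of a reduced system, call moderate intercepts $\rho,\rho'$ *equivalent* if $\rho-\rho'-k\theta-l$ is negligible for some moderate integers $k,l$. The equivalence is *exact* if this difference is zero.

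**Lemma 2.** *Suppose that $\sum_{j=1}^n\gamma_jH(z_{g(j)},\theta_{g(j)},\rho_j)$ is trivial, where the $\gamma_j$ are short and nonzero and the $\rho_j$ are moderate. Then, for each $g$, every equivalence class of intercepts that occurs carries coefficients of both signs. If all the equivalences are exact, the sum is short.*

**Proof.** If $\rho=\rho'+k\theta+l$, a shift of the index of summation shows that $H(z,\theta,\rho)-z^{-k}H(z,\theta,\rho')$ is short.

A negligible change in $\rho$ alters $\lfloor m\theta+\rho\rfloor$ by at most one, and only when $\|m\theta+\rho\|$ is negligible. Since $\|q\theta\|\ge q^{-\kappa}/\kappa$, the second altered index is not moderate. The change in $H$ is therefore trivial.

We may thus merge each equivalence class into one term, with coefficient $\sum\gamma_jz^{-k_j}$. The error is trivial, and it is short if the equivalences are exact.

Suppose a merged coefficient is nonzero. Subtract the short part of the merged sum, leaving a tiny quantity $\Lambda$. Choose a large moderate $h_1$ bounding all heights and intercepts. The remaining intercepts are inequivalent, so (2.3), with $h_1$ in place of $h$, holds for a moderate $X$. By Lemma 1, $\Lambda$ is not tiny. Hence every merged coefficient is zero, and both assertions follow. ∎

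We next construct a reduced system from the boxes. Call $1/\lambda_i$ the *frequency* of box $i$. A *plane* is the $\mathbb Q$-span of two frequencies from different classes. We say that it contains a box or a class if it contains the corresponding frequencies.

For each class $C$ choose a common positive integer multiple $\lambda_C$ of the $\lambda_i$, $i\in C$. For each plane $\Pi$ containing $C$, choose $\theta=\theta_{C,\Pi}$ so that
$$\lambda_C/\lambda_j=a_j\theta+b_j\qquad(j\text{ in }\Pi,\ j\notin C),\tag{2.9}$$
with nonzero integers $a_j$ and rational $b_j$. After multiplying $\lambda_C$ and these slopes by a suitable integer, the $b_j$ are integers too. Put $z_C=e^{-\lambda_C}\in K$. By construction and by (2.2), the pairs $(z_C,\theta_{C,\Pi})$ form a reduced system.

Let $F$ be the $\mathbb Q$-span of all the frequencies. Being positive numbers, they generate a pointed cone in $F\otimes_{\mathbb Q}\mathbb R$. Call a class *extreme* if it lies on an extreme ray of this cone. If two of the $a_j$ in (2.9) have opposite signs, then $1/\lambda_C$ is a positive combination of the two corresponding frequencies. For an extreme class we therefore can, and do, take all $a_j>0$.

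**Lemma 3.** *Let $\delta$ be a priority plan with moderate $s_1,\dots,s_R$, and let $i\in C$. Up to a trivial error, $u_i(\delta)$ equals*
$$\sum_{j\notin C}\ \sum_{0\le r<\lambda_C/\lambda_i}\ \sum_{0\le r'<|a_j|}\operatorname{sgn}(a_j)\,t_j(1-\alpha_i)\alpha_i^r\;H\Big(z_C,\ \theta,\ \frac{s_i-s_j+r\lambda_i}{a_j\lambda_j}+\frac{r'}{|a_j|}\Big),\tag{2.10}$$
*where $\theta$ and $a_j$ refer to the plane of $C$ and $j$. The error is short if every $k\ge0$ with $s_i-s_j+k\lambda_i\in\lambda_j\mathbb Z$ for some $j\notin C$ is moderate.*

*Suppose there are at least two classes. If short weights $w_i$ are nonnegative and not all zero on some extreme class, then $\sum_iw_iu_i(\delta)$ is not trivial.*

**Proof.** Let $n_{ij}(k)$ count the inspections of $j$ that precede $(i,k)$. Then
$$u_i(\delta)=\frac{t_i}{1-\alpha_i}+\sum_{j\ne i}t_j(1-\alpha_i)\sum_{k\ge0}n_{ij}(k)\alpha_i^k.$$
Put $e=\lambda_C/\lambda_i$. For $j\in C$, the difference $n_{ij}(k+e)-n_{ij}(k)$ is constant after a moderate number of terms, so the inner sum is short.

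For $j\notin C$ put $y_k=(s_i-s_j+k\lambda_i)/\lambda_j$. At most one $y_k$ is an integer. Apart from that index and a moderate initial segment, $n_{ij}(k)=\lfloor y_k\rfloor+1$. Write $k=ek'+r$. By (2.9),
$$y_k=b_jk'+a_j\Big(k'\theta+\frac{s_i-s_j+r\lambda_i}{a_j\lambda_j}\Big).$$
Now use $\lfloor ax\rfloor=\sum_{0\le r'<a}\lfloor x+r'/a\rfloor$ for $a>0$, and $\lfloor-y\rfloor=-\lfloor y\rfloor-1$ for $y\notin\mathbb Z$. This gives (2.10). The initial segment contributes a short error, and the exceptional index $k$ contributes a short multiple of $\alpha_i^k$.

For the last assertion, all the terms whose base belongs to the extreme class have positive coefficients. Lemma 2 shows that the sum is not trivial. ∎

Now let $p$ be least favorable. Nothing is yet known about its arithmetic nature. Join boxes $i$ and $j$ if $(i,k)$ and $(j,l)$ are tied for some moderate $k,l$. The connected sets so obtained are the *components*. For a component $A$ put
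$$p(A)=\sum_{i\in A}p_i,\qquad U_A(\delta)=\sum_{i\in A}\frac{p_i}{p(A)}u_i(\delta).$$

**Lemma 4.** *If the costs have height at most $h$, then $s_i=O(h)$ for all $i$. For every component $A$, the weights $p_i/p(A)$, $i\in A$, are short, and $U_A(\delta)-V^*$ is tiny for every priority plan $\delta$ of $p$.*

**Proof.** Suppose there is a gap of length $Y>0$ in the ordered list of the $s_i$. In a priority plan, let $\tau$ be the cost spent before any box above the gap is inspected. A box above the gap has $u_i\ge\tau+\min t$.

An object below the gap is still undiscovered at that time with probability at most $e^{-Y}$. Only $O(1)$ inspections separate successive inspections of its box. Hence a box below the gap has $u_j\le\tau+O(e^{-Y}\max t)$. By (F2), some mixture makes $u_i$ and $u_j$ equal, so $Y=O(h)$. Since $\sum p_i=1$, it follows that $s_i=O(h)$.

A tie between $(i,k)$ and $(j,l)$ says that
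$$p_i(1-\alpha_i)\alpha_i^k/t_i=p_j(1-\alpha_j)\alpha_j^l/t_j.$$
So the weights are short.

By (2.1), the way a tie within $A$ is broken has no effect on $U_A$. Boxes of one class that are tied at all are tied at a moderate level. Boxes of different classes are tied at most once. Thus boundedly many ties leave $A$, none at a moderate level, and their effect on $U_A$ is tiny. Averaging over the mixture in (F2) completes the proof. ∎

**Proof of Theorem 1.** Suppose that the assertion fails for each $c=\nu$. After replacing $h_\nu$ by $\max(h_\nu,\nu)$, we are in the asymptotic setting, and $V(p)$ or $V^*$ is trivial. The first possibility contradicts Lemma 3 with $w=p$. For the second, take a least favorable prior and a component $A$ that meets an extreme class. By Lemma 4, $U_A$ is trivial, again contrary to Lemma 3. ∎

The dependence of $c$ on $\alpha$ cannot be removed by counting the $\alpha_i$ among the data of height $h$. Take unit costs, $p=(3/5,2/5)$, and $\alpha=(1/2,\ 1/2+2^{-m})$. The optimal plan alternates for a number of steps of order $2^m$. Its cost is therefore doubly exponentially close to that of strict alternation, which is a rational number with $O(m)$ digits.

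## 3. The Least Favorable Prior

Although the minimax cost is transcendental, the prior that attains it has a closed form.

**Theorem 2.** *Let the $\alpha_i\in(0,1)$ and the $t_i>0$ be algebraic. There is a least favorable prior of the form*
$$p_i\ \propto\ \frac{t_i}{1-\alpha_i}\prod_{k=1}^R\alpha_k^{r_{ik}},\qquad r_{ik}\in\mathbb Q.\tag{3.1}$$
*If there are at least two classes, it is the only least favorable prior, and no nonrandomized plan is minimax.*

We first note that **no plane contains four classes**. Otherwise four frequencies could be written as $f\cdot(a_r\theta+b_r)$, with $\theta$ transcendental and the rational pairs $(a_r,b_r)$ pairwise nonproportional. Their reciprocals would span the same $\mathbb Q$-space as $\mu,\mu\theta,\mu\theta^2,\mu\theta^3$, for some $\mu\ne0$. The six exponentials theorem [18] says that if $x_1,x_2$ and $y_1,y_2,y_3$ are two $\mathbb Q$-independent lists, then some $e^{x_iy_j}$ is transcendental. The lists $1,\theta$ and $\mu,\mu\theta,\mu\theta^2$ would contradict it.

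The four exponentials conjecture [18] would also exclude three classes in a plane. Indeed, after rational rescaling such classes satisfy $1/\lambda_3=1/\lambda_1+1/\lambda_2$. The matrix of logarithms with rows $(\lambda_1,\lambda_2)$ and $(\lambda_1-\lambda_3,\lambda_3)$ is then singular, although its rows and its columns are $\mathbb Q$-independent. The next lemma does not assume the conjecture.

Let $\mathcal R$ be the ring of moderate reals modulo negligible ones. Let $\mathcal Q$ consist of the moderate integers divided by constant positive integers, and put $\mathcal L=\sum_k\mathcal Q\lambda_k$. In the exact setting, $\mathcal R=\mathbb R$ and $\mathcal Q=\mathbb Q$.

**Lemma 5.** *With at least two classes, a least favorable prior has $s_i-s_j\in\mathcal L$, up to a negligible error, for all $i,j$.*

**Proof.** All $s_i$ in a component $A$ have the same image $\sigma_A$ in the $\mathbb Q$-space $\mathcal R/\mathcal L$. We must show that these images coincide.

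Let $C$ be a class in a plane $\Pi$ for which all the $a_j$ in (2.9) have one sign, which we take to be positive. By Lemma 4, $U_A-U_{A'}$ is tiny for any two components. In its expansion (2.10), the terms belonging to $(C,\Pi)$ are positive when they come from $A$ and negative when they come from $A'$. By Lemma 2, the set
$$\mathcal S(A)=\Big\{\frac{s_i-s_j}{a_j\lambda_j}:\ i\in A\cap C,\ \ j\text{ in }\Pi,\ j\notin C\Big\}\pmod{\mathcal Q+\mathcal Q\theta}\tag{3.2}$$
does not depend on $A$. In particular, every component meets $C$. Note that $a_j\lambda_j$ depends only on the class of $j$.

Suppose first that some plane contains exactly two classes $C,C'$. Multiply (3.2) by the common value of $a_j\lambda_j$ and reduce modulo $\mathcal L$. We find that $\sigma_A-Z$ is independent of $A$, where $Z$ is the set of images of the $s_j$, $j\in C'$. A finite nonempty set in a $\mathbb Q$-space is not invariant under a nonzero translation. Hence all the $\sigma_A$ agree.

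Suppose that there is no such plane. By the Sylvester–Gallai theorem, a finite noncollinear set in real projective space has a line through exactly two of its points. So all the classes lie in one plane, and there are exactly three of them. Choose positive rational multiples $f_1,f_2,f_3$ of their frequencies with $f_3=f_1+f_2$. Classes 1 and 2 are extreme, so every component meets both.

Put $\vartheta=f_2/f_1$ and $\mathcal N=f_1\mathcal L+f_2\mathcal L$. With subscripts bounding degrees,
$$f_1\mathcal L=\frac{\mathcal Q[\vartheta]_{\le2}}{\vartheta(1+\vartheta)},\qquad\mathcal N=\frac{\mathcal Q[\vartheta]_{\le3}}{\vartheta(1+\vartheta)}.$$
By (2.2), no nonzero polynomial over $\mathcal Q$ of bounded degree vanishes at $\vartheta$ in $\mathcal R$. Comparing degrees, we see that $f_1d\in\mathcal N$ and $f_2d\in\mathcal N$ together imply $d\in\mathcal L$. Each $f\in F$ acts by multiplication as a linear map $\mathcal R/\mathcal L\to\mathcal R/\mathcal N$, and we have shown:
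$$\text{no nonzero $d$ is killed by two $\mathbb Q$-independent elements of } F.\tag{3.3}$$

Let $Z$ be the set of all the $\sigma_A$, and $Z_3$ the subset arising from class 3. For class 1, the set (3.2) modulo $\mathcal N$ is
$$c_2f_2(\sigma_A-Z)\ \cup\ c_3f_3(\sigma_A-Z_3),\tag{3.4}$$
where $c_2,c_3$ are positive rationals.

Let $d=\sigma_A-\sigma_{A'}\ne0$. No $\mathbb Q$-linear functional is positive on both $f_2d$ and $f_3d$, for its maximum on (3.4) would be larger for $A$ than for $A'$. So some nonzero nonnegative rational combination of $f_2,f_3$ kills $d$. Using class 2 instead, some such combination of $f_1,f_3$ kills $d$. By (3.3) the two combinations are proportional, so both are multiples of $f_3$.

Thus $f_3$ kills all differences of elements of $Z$. The second set in (3.4) is then $\{0\}$, which is contained in the first. Hence $f_2(\sigma_A-Z)$ is independent of $A$, and so $f_2d=0$. This contradicts (3.3). ∎

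**Proof of Theorem 2.** Suppose there is one class. Choose a least favorable prior with as few components as possible. If there are several, increase the probabilities in one component by a common factor, and renormalize, until a new tie appears. There is a first such factor, since the $\lambda_i$ generate a discrete group. The plans in the minimax mixture remain optimal, so the new prior is least favorable. It has fewer components, a contradiction. Hence there is one component, and (3.1) holds with integer exponents. By Lemma 4 these may be taken to be $O(h)$.

Suppose there are at least two classes. Lemma 5, in the exact setting, gives (3.1).

Two distinct positive priors differ in some ratio $p_i/p_j$ with $i,j$ in different classes. The numbers $k\lambda_i-l\lambda_j$, $k,l\ge0$, are dense in $\mathbb R$. So the two priors put some pair of inspections in opposite strict orders, and they have no optimal plan in common. But the plans in a minimax mixture are optimal for every least favorable prior. This proves uniqueness.

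Finally, a nonrandomized minimax plan $\delta$ would be optimal for the least favorable prior and have $u_i(\delta)=V^*$ for all $i$. Form connected sets using only ties within classes. Take one such set $A$ in an extreme class and one, $A'$, in another class. Define $U_A$ and $U_{A'}$ as before. Their weights lie in a real number field $K$ containing the data.

Only finitely many ties leave $A$ or $A'$. By (2.1), replacing $\delta$ by a priority plan therefore changes $U_A-U_{A'}$ by an element of $K$. This difference is zero for $\delta$, so it lies in $K$ for the priority plan. That contradicts Lemma 3. ∎

## 4. An Exact Computation

We need a finite test for a positive prior to be least favorable. By (2.1), a priority plan satisfies
$$p_iu_i=b_i+\sum_{j\text{ ranked before }i}m_{ij}.$$
Here $b_i$ does not depend on the ranking, and $m_{ij}=m_{ji}\ge0$ is the contribution of the ties between $i$ and $j$. By Edmonds' greedy theorem [19], the convex hull of these vectors is given by
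$$\sum_{i\in A}x_i\ge\sum_{i\in A}b_i+\sum_{\{i,j\}\subseteq A}m_{ij}\qquad(A\subseteq\{1,\dots,R\}),$$
with equality for the full set. Let $\delta_A$ be a priority plan that ranks $A$ first. By (F2), $p$ is least favorable if and only if
$$\Phi_A(p):=\sum_ip_i\big(\mathbf 1_A(i)-p(A)\big)u_i(\delta_A)\le0\quad\text{for every nonempty proper } A.\tag{4.1}$$

**Theorem 3.** *There is one algorithm which, given rational $\alpha_i\in(0,1)$, positive rational costs and prior, and a rational $B$, decides whether $V(p)\le B$ and whether $V^*\le B$. For each fixed $\alpha$, it runs in time polynomial in the length of the other data.*

**Proof.** The classes are found by factoring the $\alpha_i$. Let $h$ be the length of the other data.

With one class, a priority plan with $s_i=O(h)$ is periodic after $O(h)$ inspections, and its costs are summed exactly. This gives $V(p)$. To obtain $V^*$, try the priors (3.1) with integer exponents of increasing size until (4.1) holds. By the proof of Theorem 2, exponents of size $O(h)$ suffice.

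With several classes, approximate $V(p)$ and $V^*$ with increasing precision until they are separated from $B$. The first $O(h+m)$ inspections determine $V(p)$ to within $e^{-m}$. The number $V^*$ is the maximum of the concave function $V$ on an explicit region $p_i\ge e^{-O(h)}$, given by the proof of Lemma 4. The ellipsoid method [20] finds it to within $e^{-m}$ in time polynomial in $h$ and $m$. By Theorem 1 the process stops with $m=h^{O(1)}$. ∎

**Theorem 4.** *Fix algebraic $\alpha_i\in(0,1)$ satisfying at least one of the following conditions:*

*(a) $R\le6$;*

*(b) every class is a single box;*

*(c) there are at most three classes;*

*(d) no plane contains three classes, as is always the case if the four exponentials conjecture holds.*

*Then there is a constant $c$ such that, for positive rational costs of length $h\ge2$, some least favorable prior has the form (3.1) with $|r_{ik}|\le h^c$ and denominators at most $c$. There is an algorithm that finds such a prior in time polynomial in $h$.*

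**Proof.** If there are four or more classes, they do not lie in one plane, so at least three are extreme. If also $R\le6$, one of these three is a single box. We may therefore assume that some extreme class is a single box, or that (c) or (d) holds.

Work in the asymptotic setting. Call a prior *special* if all $s_i-s_j$ lie exactly in $\mathcal L$. After adjoining fixed roots of the $\alpha_i$ to $K$, such a prior is short. We claim that
$$\text{if $p$ is special and $\Phi_A(p)$ is tiny, then }\Phi_A(p)=0.\tag{4.2}$$

With one class, $\Phi_A(p)$ is short and the claim is clear. Suppose there are several classes and an extreme one is a single box. Its weight in (4.1) is nonzero, so Lemma 3, applied to $\pm\Phi_A(p)$, shows that $\Phi_A(p)$ is never tiny.

Now assume (c) or (d). Expansion in a $\mathbb Q$-basis of the span of the $\lambda_i$ shows that the exceptional indices in Lemma 3 are moderate. So the error in (2.10) is short. Moreover, every equivalence of intercepts is exact. Under (d), the negligible difference is a fixed multiple of an element of $\mathcal L$, and it vanishes by (B). If instead there are just three classes, lying in one plane, the difference belongs to $\mathcal N$ and vanishes by (2.2). By Lemma 2, a tiny $\Phi_A(p)$ is therefore short, and hence zero. This proves (4.2).

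Suppose that the first assertion of the theorem fails for every $c=\nu$, and again replace $h_\nu$ by $\max(h_\nu,\nu)$. The case of one class was settled in Section 3. Otherwise let $p$ be least favorable. By Lemma 5 there is a special prior $p^\circ$ whose differences $s_i^\circ-s_j^\circ$ are negligibly far from those of $p$.

Given a priority plan for $p$, form a priority plan for $p^\circ$ by ranking the boxes first by $s_i-s_i^\circ$ and then by the old ranking. Inspections tied for $p^\circ$ come in the same order in both plans. So do all other pairs at moderate levels, because by (B) the difference of their levels is not negligible. The costs $u_i$ of the two plans therefore differ by tiny amounts.

By (F2), some mixture of priority plans for $p^\circ$ thus has every $u_i$ within a tiny amount of $V^*$. It follows that the positive part of each $\Phi_A(p^\circ)$ is tiny. By (4.2) and (4.1), $p^\circ$ is least favorable. Its exponents are moderate and have bounded denominators, contrary to the choice of the sequence. Hence $c$ exists.

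For this $c$ there are polynomially many candidates (3.1), all in one number field. By (4.2), there is $c'$ such that every $\Phi_A$ at every candidate is zero or at least $\exp(-h^{c'})$ in size. Otherwise a sequence of exceptions would give a nonzero tiny value. All the signs in (4.1) can therefore be determined from polynomially many terms of the series. Testing the candidates in turn gives the algorithm. ∎

The proofs give no numerical values for $c$ and $c'$. The algorithm of Theorem 3 does not need them. That of Theorem 4 does, so that theorem asserts the existence of an algorithm for each $\alpha$ it covers. No bound polynomial in $R$ is claimed.

As a final illustration, take Chew's two-box problem with unit costs and $\alpha=(1/2,1/3)$. For $p=(4/7,3/7)$, only the first inspections of the two boxes are tied. Beginning with box 1 gives $(u_1,u_2)\approx(2.857,\,3.125)$, and beginning with box 2 gives approximately $(3.357,\,2.459)$. Some mixture of these two plans has equal costs, so $(4/7,3/7)$ is the least favorable prior. The searcher must randomize to attain the minimax expected number of inspections, which is the transcendental number $2.9719\ldots$.
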